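\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\newcommand{\lang}[1]{\mathcal{L}(#1)}
\newcommand{\Obf}{\mathbf{O}}
\newcommand{\ont}{\mathcal{O}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Full}{\mathsf{Full}}
\newcommand{\Loop}{\mathsf{Loop}}
\newcommand{\End}{\mathsf{End}}
\newcommand{\LoopEnd}{\mathsf{LoopEnd}}
\newcommand{\nr}{\mathsf{nr}}
\newcommand{\dep}{\mathsf{dp}}
\newcommand{\tp}{\mathsf{tp}}

\title{A Simple Proof of the Classification of\\ Description Logics with Finite Characterisations}
\author{Claude}
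\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A finite characterisation of a concept is a finite set of positive and negative examples that determines it up to equivalence. Ten Cate, Koudijs and Ozaki classified the fragments of $\mathcal{ALCQI}$ in which every concept has one, leaving open the combination of counting with inverse roles. We give a short, self-contained proof of their theorem. All positive cases come from one operation: cut a tree at a fixed level and attach copies of a small interpretation along the cut. The same argument settles the open case. We also prove their two companion theorems directly, removing the assumption $\mathsf{P}\neq\mathsf{NP}$ from the one on efficient computability and settling the open case of the one on DL-Lite ontologies.
\end{abstract}

\section{Introduction}

One way to explain a concept is to show objects that fall under it and objects that do not. Whether finitely many such examples can remove all ambiguity depends on the language in which competing concepts are written.

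\begin{example}
Let $C=\exists\,\text{child}.\top$, and suppose that Ann has a single child, Bob, who is childless. Then Ann is a positive example for $C$ and Bob is a negative one. An $\mathcal{EL}$-concept over this vocabulary can only ask for $j$ generations of descendants, and the two examples force $j=1$. With $\forall$ and $\sqcup$, however, one can say ``has a child, and the longest line of descendants does not have length exactly $m$''. No finite set of finite examples separates $C$ from all of these concepts.
\end{example}

Ten Cate, Koudijs and Ozaki~\cite{CKO} studied this question for the languages $\lang{\Obf}$ generated by a set of operators
\[\{\exists,\sqcap\}\subseteq\Obf\subseteq\{\forall,\exists,\geq,-,\sqcap,\sqcup,\top,\bot,\neg\}.\]
Throughout, $\Obf$ ranges over these sets. Our purpose is to give a simple proof of their main theorem, in the following completed form.

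\begin{theorem}\label{thm:one}
$\lang{\Obf}$ admits finite characterisations if and only if $\Obf$ is contained in one of
\begin{align*}
\Obf_1&=\{\exists,-,\sqcap,\sqcup,\top,\bot\}, & \Obf_2&=\{\forall,\exists,\sqcap,\sqcup\},\\
\Obf_3&=\{\forall,\exists,\geq,\sqcap,\top\}, & \Obf_4&=\{\exists,\geq,-,\sqcap,\top\}.
\end{align*}
\end{theorem}

Theorem~1.1 of \cite{CKO} is this statement with the case $\{\geq,-\}\subseteq\Obf\subseteq\Obf_4$ left undecided.

The idea is as follows. A concept $C$ cannot see what happens in a tree beyond the depth of $C$. So we cut the tree there and continue it in the least and in the most favourable way. Up to repeated branches, only finitely many structures arise, and we take them as examples. The truth value of a competing concept $D$ on the tree, however deep $D$ is, lies between its values on the two continuations. If $D$ fits the examples, both of these equal the value of $C$. This handles $\Obf_1$, $\Obf_2$ and $\Obf_4$. For $\Obf_3$ there is no single least favourable continuation, and we use two.

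The whole proof is in Sections~\ref{sec:defs}--\ref{sec:neg}. We then treat the two companion classifications of \cite{CKO}, which are not needed for Thm.~\ref{thm:one}.

\begin{theorem}\label{thm:two}
If $\Obf\subseteq\{\exists,-,\sqcap,\top,\bot\}$, then $\lang{\Obf}$ admits polynomial-time computable characterisations. Otherwise it does not even admit characterisations with polynomially many examples.
\end{theorem}

\begin{theorem}\label{thm:three}
$\lang{\Obf}$ admits finite characterisations under all DL-Lite ontologies if and only if $\Obf\subseteq\{\exists,\sqcap,\sqcup,\top,\bot\}$. In $\lang{\exists,\sqcap,\top,\bot}$, they are computable in polynomial time for concepts that are satisfiable under the ontology.
\end{theorem}

In \cite{CKO}, the failure of polynomial-time computability assumes $\mathsf{P}\neq\mathsf{NP}$, and the positive cases of Thm.~\ref{thm:three} with $\sqcup$ are left open.

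\paragraph{Outline}
Section~\ref{sec:defs} fixes the definitions. Section~\ref{sec:without} deals with Thms.~\ref{thm:one} and~\ref{thm:two}, and Section~\ref{sec:with} with Thm.~\ref{thm:three}. Section~\ref{sec:summary} concludes. The proofs for the two companion theorems are in the appendix.

\paragraph{Related Work}
The earlier proof of Thm.~\ref{thm:one} uses a different method for each positive case. For $\Obf_1$ it invokes results on unions of c-acyclic conjunctive queries~\cite{ACKT}, which rest on homomorphism dualities~\cite{FNT}. For $\Obf_2$ it invokes the main theorem of ten Cate and Koudijs~\cite{CK}, proved by constructing dualities for weak simulations. For $\Obf_3$ it bounds the depth of fitting concepts, and then separates the remaining ones by a finite controllability theorem proved with graded bisimulations~\cite{CKO}.

We assume none of these results, but we keep several of their ideas. The one-element loops that satisfy all or none of the $\lang{\Obf_2}$-concepts come from \cite{CK}. The two structures that detect $\top$ in $\lang{\Obf_3}$, and their use to bound depth, come from \cite{CKO}. The counterexamples in Section~\ref{sec:neg} are those of \cite{CK,CKO}. Unravelling and discarding repeated subtrees are standard in modal logic (see \cite{BRV} for background). What we add is the two-sided comparison with a cut tree, which makes the dualities and simulations unnecessary. Sources for the companion theorems are given where they are used.

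Characterisations by ABoxes under ontologies are studied in \cite{FJL,JRWZ}, and characterisations of ontologies themselves in \cite{FHL}.

\section{Basic Definitions and Framework}\label{sec:defs}

\paragraph{Concept Languages}
Fix a finite signature $\Sigma$ of concept names $A$ and role names $R$. A \emph{role} $S$ is a role name or an inverse $R^-$, with $(R^-)^-=R$. Concepts are given by
\[C::=A\mid\top\mid\bot\mid\neg C\mid C\sqcap C\mid C\sqcup C\mid\exists S.C\mid\forall S.C\mid{\geq}j\,S.C\qquad(j\geq1).\]
The language $\lang{\Obf}$ allows only the operators in $\Obf$, where ``$-$'' stands for inverse roles. We call $\exists$, $\forall$ and $\geq$ \emph{quantifiers}. Their nesting depth in $C$ is $\dep(C)$, and $\nr(C)$ is the largest number $j$ in $C$, or $1$ if there is none.

\paragraph{Semantics}
An interpretation $\I$ assigns subsets of a non-empty domain to concept names and binary relations to role names; $R^-$ denotes the converse of $R$. The concepts $\exists S.C$, $\forall S.C$ and ${\geq}j\,S.C$ hold at an element if some, all, or at least $j$ of its $S$-successors satisfy $C$. For a \emph{pointed} interpretation we write $(\I,d)\models C$ if $C$ holds at the point $d$. We write $C\sqsubseteq D$ if $C^\I\subseteq D^\I$ for all $\I$, and $C\equiv D$ if this holds in both directions.

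\paragraph{Examples and Finite Characterisations}
An \emph{example} is a finite pointed interpretation, and its \emph{size} is its number of elements. A concept \emph{fits} a set of examples labelled positive or negative if it holds in exactly the positive ones. A \emph{finite characterisation} of $C$ in $\lang{\Obf}$ is a finite labelled set that $C$ fits, such that every fitting $\lang{\Obf}$-concept over $\Sigma$ is equivalent to $C$. The language \emph{admits finite characterisations} if, for every $\Sigma$, each of its concepts has one. They are \emph{polynomial-time computable} if they can be found in time polynomial in $|C|+|\Sigma|$.

There are finitely many examples of each size, up to isomorphism. Hence $C$ has a finite characterisation if and only if, for some $N$, every concept of the language that agrees with $C$ on all examples of size at most $N$ is equivalent to $C$.

\paragraph{Trees}
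A \emph{tree} is a pointed interpretation whose elements form a possibly infinite tree rooted at the point. Each non-root node is joined to its parent by one edge, in either direction, and there are no other edges. The \emph{level} of a node is its distance from the root. A tree is \emph{forward} if all edges point away from the root.

To prove $C\equiv D$ it suffices to compare $C$ and $D$ on trees, and on forward trees if they have no inverse roles. Indeed, the \emph{unravelling} of $(\I,d)$ is the tree of walks $d_0S_1d_1\cdots S_md_m$ from $d_0=d$ that never immediately retrace the edge just used. A walk carries the concept names of $d_m$ and is an $S_m$-successor of its parent. For each $S$, its $S$-successors correspond bijectively to those of $d_m$, so by induction it satisfies the same concepts as $d_m$. The forward unravelling uses only role names.

\section{Finite Characterisations without Ontology}\label{sec:without}

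\subsection{Finite Characterisations for the Four Maximal Fragments}

Fix $n,k\geq1$. For a tree $\T$ and an example $\Gc$, the \emph{graft} $\T[\Gc]$ is obtained by deleting all nodes of level greater than $n$ and replacing each level-$n$ node by the point of a fresh copy of $\Gc$. That node keeps the edge to its parent and takes its concept names from $\Gc$.

The first lemma says that there are essentially only finitely many grafts.

\begin{lemma}\label{lem:prune}
For each $\Gc$ there is an $N$ such that every graft $\T[\Gc]$ agrees with some example of size at most $N$ on all concepts $D$ with $\nr(D)\leq k$.
\end{lemma}

\begin{proof}
The \emph{branch} of a node is the pointed structure hanging from it, together with the role leading to it from its parent. For $i=n-1,\dots,0$ in turn, group the children of each level-$i$ node by the isomorphism type of their branches. In each group with more than $k$ members, keep $k$ and delete the branches of the others.

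Before a round, the members of a group satisfy the same concepts, since automorphisms exchange them. A surviving element that loses a neighbour keeps $k$ neighbours from the same group. Since $D$ counts only up to $k$, induction on $D$ shows that the round preserves its truth value at every surviving element.

There are finitely many possible branches at level $n$. A pruned branch at level $i$ is determined by its role, the concept names at its point, and a multiplicity in $\{0,\dots,k\}$ for each possible pruned branch at level $i+1$. So every level, including the root, has a finite list of possibilities that does not depend on $\T$.
\end{proof}

The second says that, without negation, it is enough to compare structures along the cut.

\begin{lemma}\label{lem:compare}
Let each of $\I,\J$ be $\T$ or a graft of $\T$, and let $D$ be free of $\neg$. Suppose that every subconcept of $D$ true at a level-$n$ node in $\I$ is true at that node in $\J$. Then $\I\models D$ implies $\J\models D$.
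\end{lemma}

\begin{proof}
Nodes of level less than $n$ have the same concept names and the same successors in $\I$ and $\J$, and all operators of $D$ are monotone. By induction on subconcepts, the hypothesis therefore extends to all nodes of level at most $n$.
\end{proof}

We graft four examples. In each, every edge belongs to all role names.
\begin{itemize}
\item $\Full$ has $k$ elements, all $k^2$ edges, and all concept names true everywhere.
\item $\End$ has one element, no edges and no concept names.
\item $\Loop$ has one element with a loop, and no concept names.
\item $\LoopEnd$ is $\Loop$ with an extra edge from its point to a copy of $\End$.
\end{itemize}

\begin{lemma}\label{lem:four}\leavevmode
\begin{enumerate}
\item[(a)] A concept $D$ without $\neg,\sqcup,\bot$ holds in $\Full$ if and only if $\nr(D)\leq k$.
\item[(b)] A satisfiable concept $D$ without $\neg,\forall$ holds in $\Full$ if $\nr(D)\leq k$.
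\item[(c)] Every $\lang{\Obf_2}$-concept holds in $\Full$ and fails in $\Loop$.
\item[(d)] An $\lang{\Obf_3}$-concept that holds in both $\End$ and $\LoopEnd$ is equivalent to $\top$.
\end{enumerate}
\end{lemma}

\begin{proof}
In $\Full$ and in $\Loop$, both $\exists S.E$ and $\forall S.E$ have the truth value of $E$. In $\Full$, ${\geq}j\,S.E$ holds just when $E$ holds and $j\leq k$. Items (a)--(c) follow by induction. Item (d) is also an induction, in which $\top$ and $\sqcap$ are immediate. Concept names and concepts starting with $\exists$ or $\geq$ fail in $\End$. If $\forall R.E$ holds in $\LoopEnd$, then $E$ holds in $\LoopEnd$ and in $\End$, so $E\equiv\top$ and $\forall R.E\equiv\top$.
\end{proof}

\begin{theorem}\label{thm:pos}
If $\Obf$ is contained in one of $\Obf_1,\dots,\Obf_4$, then $\lang{\Obf}$ admits finite characterisations.
\end{theorem}

\begin{proof}
Given $C\in\lang{\Obf}$, put $n=\dep(C)+1$ and $k=\nr(C)$. Take $N\geq k$ large enough for Lem.~\ref{lem:prune} with each of the four examples. Let $D\in\lang{\Obf}$ agree with $C$ on all examples of size at most $N$. We show that $C\equiv D$.

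First, $\nr(D)\leq k$. This is trivial if $\Obf$ lacks $\geq$. Otherwise it follows from Lem.~\ref{lem:four}(a), as $C$ and $D$ agree on $\Full$. So by Lem.~\ref{lem:prune} they agree on all grafts of the four examples. As $\dep(C)<n$, grafting does not change the value of $C$. Thus, for every tree $\T$ and each of the four examples $\Gc$,
\begin{equation}\label{eq:key}
\T[\Gc]\models D\iff\T\models C.
\end{equation}

\emph{Case 1: $\Obf\subseteq\Obf_1$ or $\Obf\subseteq\Obf_4$.} We claim that
\[\T[\End]\models D\ \Longrightarrow\ \T\models D\ \Longrightarrow\ \T[\Full]\models D.\]
Concepts without $\neg,\forall$ stay true when elements, edges and concept names are added. This gives the first implication. A subconcept of $D$ true at a level-$n$ node of $\T$ is satisfiable, so it holds in $\Full$ by Lem.~\ref{lem:four}(b), and hence at that node of $\T[\Full]$. Lem.~\ref{lem:compare} gives the second implication. By \eqref{eq:key}, both ends of the chain say that $\T\models C$, so $C\equiv D$.

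\smallskip
In the other two cases there are no inverse roles, and we use forward trees. A concept then holds at a level-$n$ node of $\T[\Gc]$ if and only if it holds in $\Gc$.

\smallskip
\emph{Case 2: $\Obf\subseteq\Obf_2$.} Lem.~\ref{lem:four}(c) and Lem.~\ref{lem:compare} give
\[\T[\Loop]\models D\ \Longrightarrow\ \T\models D\ \Longrightarrow\ \T[\Full]\models D,\]
and again $C\equiv D$ by \eqref{eq:key}.

\smallskip
\emph{Case 3: $\Obf\subseteq\Obf_3$.} The forward unravelling $\F$ of $\Full$ satisfies $C$ by Lem.~\ref{lem:four}(a). By \eqref{eq:key}, $D$ holds in $\F[\End]$ and in $\F[\LoopEnd]$. In each of these, a subconcept occurring in $D$ under exactly $i\leq n$ quantifiers holds at some level-$i$ node. This follows by descending through $D$: there is no $\sqcup$, and no $\forall$ is vacuous before level $n$. The subconcepts under exactly $n$ quantifiers therefore hold in both $\End$ and $\LoopEnd$. By Lem.~\ref{lem:four}(d) we may replace them by $\top$. The resulting concept inspects neither the concept names nor the successors of level-$n$ nodes. So $D$ has the same value on $\T$ and $\T[\End]$ for every forward tree $\T$, and $C\equiv D$ by \eqref{eq:key}.
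\end{proof}

\subsection{Negative Results}\label{sec:neg}

\begin{theorem}\label{thm:neg}
$\lang{\Obf}$ does not admit finite characterisations if $\Obf$ includes one of
\[\{\geq,\bot\},\quad\{\geq,\sqcup\},\quad\{\forall,\bot\},\quad\{\forall,\sqcup,\top\},\quad\{\forall,-\},\quad\{\neg\}.\]
\end{theorem}

\begin{proof}
Since $\neg,\exists,\sqcap$ express $\forall$ and $\bot$, the last case reduces to the third. For the others, we give $C$ and concepts $D_m\not\equiv C$ that agree with $C$ on all examples of size at most $m$, for each $m\geq1$. Exponents denote repeated quantifiers.
\[
\begin{array}{lll}
\toprule
\text{operators}&C&D_m\\
\midrule
\geq,\bot&\bot&{\geq}(m+1)\,R.A\\
\geq,\sqcup&A&A\sqcup{\geq}(m+1)\,R.A\\
\forall,\bot&\bot&[\exists R.]^m\forall R.\bot\ \sqcap\ [\forall R.]^{m+1}\bot\\
\forall,\sqcup,\top&\top&[\forall R.]^m\exists R.\top\ \sqcup\ [\exists R.]^{m+1}\top\\
\forall,-&A&A\sqcap[\forall R.]^m[\exists R^-.]^m[\exists R.]^{m+1}[\exists R^-.]^{m+1}A\\
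\bottomrule
\end{array}
\]
In the first two rows, $C$ and $D_m$ can differ only at an element with more than $m$ successors. They do differ at an element outside $A$ with $m+1$ successors in $A$.

In the other rows, they can differ only at an element $d$ whose longest outgoing $R$-walk has exactly $m$ edges. This is immediate in rows three and four. In row five, let $d$ satisfy $A$. If $d$ has no walk of length $m$, then $D_m$ holds vacuously. If it has one of length $m+1$, then from the end of any walk of length $m$ we can return to $d$, follow the longer walk, and return again, so $D_m$ holds. Now a longest walk cannot repeat an element, so a difference requires more than $m$ elements. The concepts do differ at the start of an $R$-path with $m$ edges on which $A$ holds everywhere.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:one}]
By Thms.~\ref{thm:pos} and~\ref{thm:neg}, it remains to check that a set $\Obf$ including none of the six sets above lies in some $\Obf_i$. If $\Obf$ lacks $\forall$, it lies in $\Obf_4$ when it contains $\geq$, and in $\Obf_1$ otherwise. If $\Obf$ contains $\forall$, it lies in $\Obf_2$ when it contains $\sqcup$, and in $\Obf_3$ otherwise.
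\end{proof}

\subsection{Polynomial-Time Computable Characterisations}\label{sec:poly}

Thm.~\ref{thm:two} combines the next two results, since a characterisation in a language also serves in each sublanguage containing the concept. Both are proved in Appendix~\ref{app:poly}. The first is due to ten Cate and Dalmau~\cite{CD}, and our proof is a version for rooted trees of their frontier construction.

\begin{theorem}\label{thm:eli}
$\lang{\exists,-,\sqcap,\top,\bot}$ admits polynomial-time computable characterisations.
\end{theorem}

\begin{theorem}\label{thm:lower}
Let $\Obf$ contain one of $\sqcup,\neg,\geq,\forall$. For each $m$, some $\lang{\Obf}$-concept with $O(m^2)$ symbols, over $O(m)$ names, has no characterisation with fewer than $2^m$ examples.
\end{theorem}

The construction for Thm.~\ref{thm:lower} is the one used for $\geq$ in \cite{CKO}. We observe that it only needs a concept that implies a disjunction of two compatible concepts without implying either. The subsumption $\forall S.A\sqsubseteq\forall S.B\sqcup\exists S.A$ then replaces the appeal to NP-hardness.

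\section{Finite Characterisations With Ontologies}\label{sec:with}

A \emph{basic concept} is a concept name or a concept $\exists S.\top$, written $\exists S$. A \emph{DL-Lite ontology} $\ont$ is a finite set of \emph{positive} inclusions $B\sqsubseteq B'$ and \emph{negative} inclusions $B\sqsubseteq\neg B'$, with $B,B'$ basic. Under $\ont$, examples must be models of $\ont$, and they also interpret its symbols. Satisfiability, subsumption $\sqsubseteq_\ont$ and equivalence refer to the models of $\ont$. The results of this section are proved in Appendix~\ref{app:ont}.

\subsection{$\lang{\exists,\sqcap,\sqcup,\top,\bot}$ Admits Finite Characterisations Under DL-Lite Ontologies}

As in \cite{CKO}, the positive examples are finite canonical models in the style of \cite{KLTWZ}.

\begin{lemma}\label{lem:can}
Given $\ont$ and an $\lang{\exists,-,\sqcap,\top}$-concept $C$ satisfiable under $\ont$, one can compute in polynomial time a model $\Uc$ of $\ont$ and an element $r\in C^\Uc$ such that $r\in D^\Uc$ implies $C\sqsubseteq_\ont D$ for all $D\in\lang{\exists,\sqcap,\sqcup,\top,\bot}$.
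\end{lemma}

For the negative examples, \cite{CKO} relies on the frontiers of \cite{FJL}. For mere existence, ordinary filtration~\cite{BRV} is enough, and it also handles $\sqcup$.

\begin{theorem}\label{thm:elu}
$\lang{\exists,\sqcap,\sqcup,\top,\bot}$ admits finite characterisations under every DL-Lite ontology.
\end{theorem}

For polynomial time, we pair each element of the canonical model with one subconcept that it must falsify. Both constructions are relatives of the split-partners used for ABox examples in \cite{JRWZ}.

\begin{theorem}\label{thm:el}
Given $\ont$ and an $\lang{\exists,\sqcap,\top,\bot}$-concept satisfiable under $\ont$, a characterisation in that language under $\ont$ can be computed in polynomial time.
\end{theorem}

\subsection{Negative Results}

The counterexamples for the remaining languages are those of \cite{CKO}.

\begin{theorem}\label{thm:ontneg}
If $\Obf$ contains one of $\neg,\geq,\forall,-$, then there is a DL-Lite ontology under which $\lang{\Obf}$ does not admit finite characterisations.
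\end{theorem}

Thms.~\ref{thm:elu}, \ref{thm:el} and~\ref{thm:ontneg} together give Thm.~\ref{thm:three}.

\section{Summary and Discussion}\label{sec:summary}

All positive cases of Thm.~\ref{thm:one} follow from pruning, monotonicity and four small interpretations. None of the three classifications now has an exceptional case or a complexity assumption.

\paragraph{Repercussions for Exact Learnability}
The bound $N$ in Thm.~\ref{thm:pos} is computable from $C$ and $\Sigma$. As noted in \cite{CKO}, computable characterisations yield a learner with membership queries, which enumerates concepts and tests the characterisation of each against the oracle. This now applies to $\lang{\Obf_4}$ as well.

\paragraph{Open questions}
Our bound $N$ is non-elementary in the depth of $C$. This is unavoidable for $\Obf_2$~\cite{CK}, but wasteful for some fragments. In particular, we do not recover the doubly exponential bound that \cite{CKO} proves separately for $\lang{\exists,\geq,\sqcap,\top}$. We do not know whether $\lang{\Obf_3}$ and $\lang{\Obf_4}$ have characterisations of elementary size.

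\appendix

\section{Additional Preliminaries}

A \emph{homomorphism} is a map that preserves concept names and edges. It preserves all $\lang{\Obf_1}$-concepts.

Every $C\in\lang{\exists,-,\sqcap,\top}$ is a possibly empty conjunction of concept names and concepts $\exists S.F$, which we call its \emph{conjuncts}. The finite tree $\T_C$ has a concept $C_u$ at each node $u$, starting with $C_r=C$ at the root $r$. The concept names true at $u$ are those among the conjuncts of $C_u$. Each conjunct $\exists S.F$ of $C_u$ \emph{produces} a child $v$, which is an $S$-successor of $u$ and has $C_v=F$.

By induction, $d\in C^\I$ if and only if some homomorphism $\T_C\to\I$ sends $r$ to $d$. Consequently, $\T_C\models D$ implies $C\sqsubseteq D$ for all $D\in\lang{\Obf_1}$.

\section{Proofs for Section~\ref{sec:poly}}\label{app:poly}

\begin{proof}[Proof of Thm.~\ref{thm:eli}]
If $C$ contains $\bot$, it is unsatisfiable. By Lem.~\ref{lem:four}(b), the negative example $\Full$ with $k=1$ then characterises it.

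Otherwise let $\T=\T_C$. While deleting some non-root leaf leaves a tree satisfying $C$, delete it and the conjunct that produced it. This takes polynomial time and preserves $C$ up to equivalence. Afterwards every endomorphism of $\T$ fixing $r$ is onto, since a proper connected image would miss a leaf. It is therefore an automorphism.

Define $\J$ on the pairs $(u,c)$, where $u$ is a node of $\T$ and $c$ is $\bot$ or a conjunct of $C_u$.
\begin{itemize}
\item $A$ holds at $(u,c)$ if it holds at $u$ and $c\neq A$.
\item If the child $v$ is an $S$-successor of $u$, then $(v,c')$ is an $S$-successor of $(u,c)$, except when $c$ produced $v$ and $c'=\bot$.
\end{itemize}
Take $\T$ as the positive example, and $(\J,(r,c))$ as a negative example for each conjunct $c$ of $C$.

Suppose a negative example satisfied $C$, through a homomorphism $h:\T\to\J$. The first component of $h$ is an automorphism. Composing with its inverse, we may assume $h(u)=(u,c_u)$ for all $u$, where $c_r\neq\bot$. No $c_u$ is a concept name, since $h$ preserves these. So whenever $c_u\neq\bot$, it produces a child $v$, and $c_v\neq\bot$ because $h$ preserves the edge to $v$. This gives an infinite descent in $\T$, which is impossible. Hence $C$ fits.

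Next, for all $D$ in the language and all $(u,c)$,
\begin{equation}\label{eq:lift}
u\in D^\T\text{ and }D\not\sqsubseteq c\quad\Longrightarrow\quad(u,c)\in D^\J.
\end{equation}
In the induction on $D$, only $D=\exists S.D'$ needs an argument. Let $v$ be a witness in $\T$. If $c$ produced the child $v$, then $c=\exists S.C_v$, so $D'\not\sqsubseteq c'$ for some conjunct $c'$ of $C_v$. Otherwise, including when $v$ is the parent of $u$, put $c'=\bot$. In both cases $(v,c')$ is an $S$-successor of $(u,c)$, and it satisfies $D'$ by induction.

If $D$ fits, the positive example gives $C\sqsubseteq D$. The negative examples and \eqref{eq:lift} give $D\sqsubseteq c$ for every conjunct $c$ of $C$. So $D\equiv C$.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:lower}]
The language expresses one of the following triples.
\[
\begin{array}{llll}
\toprule
\text{operator}&X&Y&Z\\
\midrule
\sqcup\text{ or }\neg&A\sqcup B&A&B\\
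\geq&\exists S.(A\sqcap A')\sqcap\exists S.(B\sqcap A')&\exists S.(A\sqcap B)&{\geq}2\,S.A'\\
\forall&\forall S.A&\forall S.B&\exists S.A\\
\bottomrule
\end{array}
\]
Here $A,A',B$ are concept names and $S$ is a role name. In each row $X\sqsubseteq Y\sqcup Z$, while $X\sqcap\neg Y$, $X\sqcap\neg Z$ and $Y\sqcap Z$ are satisfiable. Take $m$ copies $(X_i,Y_i,Z_i)$ over disjoint signatures, and a fresh role name $R$. For $\sigma\in\prod_i\{Y_i,Z_i\}$, put
\[
C=\exists R.W_1\sqcap\dots\sqcap\exists R.W_m,\qquad D_\sigma=\exists R.(\sigma_1\sqcap\dots\sqcap\sigma_m),
\]
where $W_i$ is the conjunction of $X_i$ and all $Y_j\sqcap Z_j$ with $j\neq i$.

We have $C\not\sqsubseteq D_\sigma$. Indeed, $W_i\sqcap\neg\sigma_i$ is satisfiable: take models of its parts over their disjoint signatures and identify their points. A root with one such $R$-successor for each $i$ satisfies $C\sqcap\neg D_\sigma$. On the other hand, $C\sqsubseteq D_\sigma\sqcup D_\tau$ for $\sigma\neq\tau$, as one sees from the successor satisfying $W_i$ for an $i$ with $\sigma_i\neq\tau_i$.

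A characterisation of $C$ must exclude $C\sqcap D_\sigma$, so it contains a positive example that falsifies $D_\sigma$. No example does this for two different $\sigma$, so there are at least $2^m$ examples.
\end{proof}

\section{Proofs for Section~\ref{sec:with}}\label{app:ont}

\begin{proof}[Proof of Lem.~\ref{lem:can}]
Start from $\T_C$ and apply two rules until nothing changes.
\begin{itemize}
\item If $x$ satisfies $B$ and $B\sqsubseteq A$ is in $\ont$, add $x$ to $A$.
\item If $x$ satisfies $B$ and $B\sqsubseteq\exists S$ is in $\ont$, make $w_S$ an $S$-successor of $x$. Here $w_S$ is a single extra element for the role $S$, created when first needed.
\end{itemize}
This takes polynomial time. The result $\Uc$ satisfies the positive inclusions, and $r\in C^\Uc$.

Let $\I$ be any model of $\ont$ with an element $d\in C^\I$, and let $h:\T_C\to\I$ be a homomorphism sending $r$ to $d$. Put $Z(x)=\{h(x)\}$ for $x$ in $\T_C$, and $Z(w_S)=(\exists S^-)^\I$. The following holds initially and is preserved by both rules: for every existing $x$, the set $Z(x)$ is non-empty, and every basic concept true at $x$ holds throughout $Z(x)$. Since some such $(\I,d)$ exists, $\Uc$ satisfies the negative inclusions too.

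Let $V$ consist of the nodes of $\T_C$ and the elements $w_R$ with $R$ a role name. An $R$-edge from $x\in V$ to $y$ is either an edge of $\T_C$ or has $y=w_R$. In both cases $y\in V$, and each element of $Z(x)$ has an $R$-successor in $Z(y)$. By induction, every $D\in\lang{\exists,\sqcap,\sqcup,\top,\bot}$ true at $x\in V$ holds throughout $Z(x)$. In particular, $r\in D^\Uc$ implies $d\in D^\I$.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:elu}]
Under $\ont$, the given concept $C$ is equivalent to a finite, possibly empty, disjunction of $\lang{\exists,\sqcap,\top}$-concepts satisfiable under $\ont$. Take their models from Lem.~\ref{lem:can} as positive examples. Then $C\sqsubseteq_\ont D$ for every fitting $D$.

Let $\Phi$ consist of $\top$, the subconcepts of $C$, and the basic concepts over the symbols of $\Sigma$ and $\ont$. For an element $d$ of a model $\I$ of $\ont$, let $\tp(d)$ be the set of members of $\Phi$ true at $d$. Let $\M$ have all these sets as its elements. A concept name holds at $t$ if it belongs to $t$, and the $R$-edges are the pairs $(\tp(d),\tp(e))$ with $(d,e)\in R^\I$ for some model $\I$ of $\ont$. Thus $\M$ is finite, and $\tp$ is a homomorphism into it from every model of $\ont$.

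For $E\in\Phi$ we have $t\in E^\M$ if and only if $E\in t$. The ``if'' direction holds because homomorphisms preserve $E$. The converse is an induction on $E$, using that each edge of $\M$ comes from an edge of a model. So $\M$ is a model of $\ont$, and we take all $(\M,t)$ with $C\notin t$ as negative examples. If $d$ satisfies $D\sqcap\neg C$ in a model of $\ont$, then $D$ holds in the negative example $(\M,\tp(d))$. Hence $D\sqsubseteq_\ont C$ for every fitting $D$.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:el}]
The given concept $C$ is satisfiable, so it does not contain $\bot$. Take $(\Uc,r)$ from Lem.~\ref{lem:can}. Define $\J$ on the pairs $(u,c)$, where $u$ is an element of $\Uc$ and $c$ is $\bot$ or a conjunct of a subconcept of $C$. Call a basic concept $B$ \emph{allowed} at $(u,c)$ if $u\in B^\Uc$ and $B\not\sqsubseteq_\ont c$. This is decidable in polynomial time: if $u\in B^\Uc$, apply Lem.~\ref{lem:can} to $B$ and evaluate $c$.
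\begin{itemize}
\item A concept name holds at $(u,c)$ if it is allowed there.
\item There is an $R$-edge from $(u,c)$ to $(v,c')$ if $(u,v)\in R^\Uc$, $\exists R$ is allowed at $(u,c)$, $\exists R^-$ is allowed at $(v,c')$, and, in case $c$ has the form $\exists R.F$, $c'$ is a conjunct of $F$.
\end{itemize}
By induction on $c$, the element $(u,c)$ falsifies $c$. Next, for all $D$ in the language,
\begin{equation}\label{eq:liftont}
u\in D^\Uc\text{ and }D\not\sqsubseteq_\ont c\quad\Longrightarrow\quad(u,c)\in D^\J.
\end{equation}
In the induction on $D$, only $D=\exists R.D'$ needs an argument. Let $v$ be a witness in $\Uc$. Since $D\sqsubseteq\exists R$, the concept $\exists R$ is allowed at $(u,c)$. If $c=\exists R.F$, then $\exists R^-\sqcap D'\not\sqsubseteq_\ont c'$ for some conjunct $c'$ of $F$, as otherwise $D\sqsubseteq_\ont c$. For any other $c$, the same non-subsumption holds with $c'=\bot$, as $v$ shows. In both cases $(v,c')$ is an $R$-successor of $(u,c)$, and it satisfies $D'$ by induction.

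The basic concepts true at an element of $\J$ are exactly the allowed ones. True ones are allowed by definition. Allowed concepts $A$ and $\exists R$ are true by \eqref{eq:liftont}. If $\exists R^-$ is allowed at $(v,c')$, then $(u,\bot)$ is an $R$-predecessor of it for any $R$-predecessor $u$ of $v$. The concepts allowed at $(u,c)$ are closed under the positive inclusions, and they violate no negative inclusion because they all hold at $u$. So $\J$ is a model of $\ont$.

Take $(\Uc,r)$ as the positive example, and $(\J,(r,c))$ as a negative example for each conjunct $c$ of $C$. Then $C$ fits. If $D$ fits, Lem.~\ref{lem:can} gives $C\sqsubseteq_\ont D$, and \eqref{eq:liftont} gives $D\sqsubseteq_\ont c$ for every conjunct $c$ of $C$.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:ontneg}]
For $\neg$, use the empty ontology and Thm.~\ref{thm:neg}. For $\geq$ and $\forall$, use $\{A_0\sqsubseteq\neg A_0\}$, and replace $\bot$ by the fresh name $A_0$ in rows one and three of the table in that proof.

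For inverse roles, let $\ont=\{A\sqsubseteq\exists R,\ \exists R^-\sqsubseteq A\}$ and $D_m=A\sqcap[\exists R.]^m[\exists R^-.]^{m+1}A$. In a model with at most $m$ elements, every element of $A$ has a walk of length $m$ ending on an $R$-cycle inside $A$. Going backwards around the cycle shows that the element satisfies $D_m$. So $A$ and $D_m$ agree on all examples of size at most $m$. They differ at the start of a one-way infinite $R$-path on which $A$ holds everywhere, and this path is a model of $\ont$.
\end{proof}

\end{document}
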